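# A Short Reduction from Chasing Convex Functions to Chasing Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Antoniadis, Barcelo, Nugent, Pruhs, Schewior and Scquizzato is that Online Convex Optimization, Lazy Convex Body Chasing and Convex Body Chasing are equivalent, up to constant factors, in the same dimension. We give a short proof that uses one tangent and one coin flip per request. It turns any $c$-competitive algorithm for chasing halfspaces into a deterministic $3c$-competitive algorithm for Online Convex Optimization in the same normed space. For lazy bodies it also preserves the type of the bodies. As applications, we obtain competitive ratio $2^{O(d)}$ for chasing subspaces of $\mathbb{R}^d$, and $9$ for chasing lines and line segments.

## 1 Introduction

Let $S$ be $\mathbb{R}^d$ with the distance $\rho$ of an arbitrary norm. A *convex body* is a nonempty closed convex subset of $S$, possibly unbounded. In each of the three problems below, an algorithm starts at a given point $p_0$. It answers the $i$-th request with a point $p_i$ before seeing the next request, and pays $\rho(p_{i-1},p_i)$ for the move.

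**Convex Body Chasing:** Request $i$ is a convex body $K_i$, and $p_i$ must belong to it. When all bodies come from a family $\mathcal T$, the problem is called $\mathcal T$ Chasing.

**Lazy Convex Body Chasing:** Request $i$ is a convex body $K_i$ with a slope $\epsilon_i\ge 0$. Any $p_i$ is allowed, at the extra charge $\epsilon_i\,\rho(p_i,K_i)$. Restricting the bodies to $\mathcal T$ gives Lazy $\mathcal T$ Chasing.

**Online Convex Optimization:** Request $i$ is a convex function $F_i:S\to[0,\infty)$. Any $p_i$ is allowed, at the extra charge $F_i(p_i)$.

For $c\ge1$, an algorithm is *$c$-competitive* if on every input it pays at most $c$ times the cost of any solution starting at $p_0$. For a randomized algorithm, the input is fixed in advance and the cost is the expected cost.

### 1.1 The History

**Reductions:** Antoniadis et al. [1] reduce functions to bodies in two stages. They first approximate each function globally by a sum of lazy bodies, one for each dyadic value of its radial derivative, and truncate the sum using a lower bound on the optimum. They then split steep lazy bodies, pass each lazy body to a chasing algorithm with probability equal to its slope, and derandomize by averaging as in [5].

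The first stage treats the sublevel regions of the radial derivative as convex, which they need not be. For $\sqrt{x^2+16y^2}$, this derivative is below $2$ at $(\pm3,1)$ and equals $4$ at $(0,1)$. Our proof does not use these regions.

Bubeck, Lee, Li and Sellke [7] give a simpler reduction, which alternates the epigraph of each function with the hyperplane $\mathbb{R}^d\times\{0\}$. It needs a chasing algorithm in dimension $d+1$, so it does not recover the statement of [1].

**Competitive Ratios:** Friedman and Linial [11] gave $O(1)$-competitive algorithms for planar convex bodies and for lines. In general dimension, the bound $2^{O(d)}$ of [7] was improved to $O(d)$ by Argue, Gupta, Guruganesh and Tang [4] and by Sellke [12]. Sellke's ratio is $d$ for bodies and $d+1$ for functions, in every norm. Ratio $2k+1$ is known for $k$-dimensional subspaces [3], and ratio $3$ for lines [6].

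Christianson [9] recently proved an $\Omega(d)$ lower bound for bodies in every norm. Together, [9] and [12] imply that the optimal ratios of the three problems agree up to an absolute constant. That route requires determining the order of all three ratios, and it does not cover restricted families $\mathcal T$.

**Related Techniques:** Sampling requests, and bounding the optimum of the sample by detours, are ideas from [1]. Moving to the expected position is from [5]. Sellke [12, Section 4] remarks that in continuous time a function may be replaced by the positive part of its tangent at the player's position. In multi-server settings, Bubeck, Rabani and Sellke [8] replace "well-sharpened" functions by lazy points chosen according to the current position. Coester, Huang and Mitzenmacher [10] handle norms of distance vectors by sampling at rates given by a dual vector. Both of these papers also use the device of paying for a request before the simulated algorithm moves.

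### 1.2 Our Results

In Section 2 we prove the equivalence of [1] with a loss of a factor $3$, in every dimension and every norm. No global approximation of a function is needed. A lower bound that is tight at a single point suffices, if that point is the expected position of the simulated chasing algorithm. A tangent to the $2$-Lipschitz envelope of the function is such a bound, and half of its slope is a probability. This removes the dyadic decomposition, the truncation and the splitting, and merges the two stages into one. The proof uses only supporting hyperplanes and Jensen's inequality.

In Sections 3 and 4 we derive the guarantees of [1] for subspaces and lines from the same lemma. This includes the dimension reduction that is only outlined in [1], and our line chasing algorithm differs from theirs. These two sections are elementary applications, and their ratios do not improve on [3, 6, 12]. We make no claims about running time.

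## 2 Reductions

Lemma 1 replaces a function by a single lazy body, Lemma 2 samples these bodies, and Theorem 1 is the resulting equivalence.

Let $\mathcal T$ be a family of convex bodies. A *$\mathcal T$-tangent* of a function $F$ at a point $\mu$ is a function
$$G(x)=a+2q\,\rho(x,K),\qquad a\ge0,\quad q\in[0,1],\quad K\in\mathcal T,$$
such that
$$G\le F \text{ on } S,\qquad\text{and}\qquad F(p)+2\rho(\mu,p)\le G(\mu)\ \text{ for some } p\in S. \tag{1}$$
The second condition says that $G(\mu)$ pays for going from $\mu$ to $p$, serving $F$ there, and returning.

**Lemma 1.** *At every point $\mu$:*

*(a) each convex $F:S\to[0,\infty)$ has a halfspace-tangent;*

*(b) each $F=\epsilon\,\rho(\cdot,K)$, with $\epsilon\ge0$ and $K$ a convex body, has a $\{K\}$-tangent.*

*Proof.* (a) Consider the standard Lipschitz envelope
$$f(x)=\min_{p\in S}\,\bigl(F(p)+2\rho(x,p)\bigr).$$
The minimum is attained because $F$ is continuous and nonnegative. The function $f$ is convex and $2$-Lipschitz, and $0\le f\le F$. Choose an affine function $\ell\le f$ with $\ell(\mu)=f(\mu)$. Then $G=\max(\ell,0)$ satisfies (1), with $p$ a minimizer in the definition of $f(\mu)$.

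Since $\ell(x)-\ell(\mu)\le f(x)-f(\mu)\le2\rho(x,\mu)$, the Lipschitz constant of $\ell$ is $2q$ for some $q\in[0,1]$. If $q>0$, then $G=2q\,\rho(\cdot,K)$ for the halfspace $K=\{\ell\le0\}$. If $q=0$, then $G$ is a constant $a\ge0$, and any halfspace will do.

(b) If $\epsilon\le2$, take $G=F$ and $p=\mu$. Otherwise take $G=2\rho(\cdot,K)$, and let $p$ be a point of $K$ nearest to $\mu$. □

**Lemma 2.** *Let $A$ be a $c$-competitive algorithm, possibly randomized, for $\mathcal T$ Chasing in $S$. Then there is a deterministic algorithm $B$ for Online Convex Optimization in $S$ that is $3c$-competitive on functions having a $\mathcal T$-tangent at every point.*

*Proof.* We simulate $A$ on a random input. Let $X_i$ be its position after round $i$, with $X_0=p_0$, and let $\mu_i=\mathbb E[X_i]$.

**Algorithm $B$:** Given $F_i$, choose a $\mathcal T$-tangent $a_i+2q_i\,\rho(\cdot,K_i)$ of $F_i$ at $\mu_{i-1}$, and answer with a point $p_i$ as in (1). Then, in the simulation, pass $K_i$ to $A$ with probability $q_i$, using an independent coin. If $K_i$ is not passed, $X_i=X_{i-1}$.

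Expectations are over all coins and all random choices of $A$. By induction, $a_i,q_i,K_i,p_i$ and $\mu_i$ depend only on $F_1,\dots,F_i$. So $B$ is online and deterministic.

**Analysis:** Let $m_i=\mathbb E[\rho(X_{i-1},X_i)]$. With probability $q_i$, independently of $X_{i-1}$, algorithm $A$ must enter $K_i$. Since the norm and $\rho(\cdot,K_i)$ are convex, Jensen's inequality gives
$$\rho(\mu_{i-1},\mu_i)\le m_i\qquad\text{and}\qquad q_i\,\rho(\mu_{i-1},K_i)\le q_i\,\mathbb E[\rho(X_{i-1},K_i)]\le m_i. \tag{2}$$
For any solution $y_0=p_0,y_1,\dots,y_n$ we have
$$
\begin{aligned}
\operatorname{cost}(B)
&\le\sum_i\bigl(F_i(p_i)+2\rho(\mu_{i-1},p_i)+\rho(\mu_{i-1},\mu_i)\bigr) &&(3)\\
&\le\sum_i a_i+3\sum_i m_i &&(4)\\
&\le\sum_i a_i+3c\sum_i\bigl(\rho(y_{i-1},y_i)+2q_i\,\rho(y_i,K_i)\bigr) &&(5)\\
&\le 3c\sum_i\bigl(\rho(y_{i-1},y_i)+F_i(y_i)\bigr). &&(6)
\end{aligned}
$$

Inequality (3) holds because the path of $B$ shortcuts the walk that goes $\mu_{i-1}\to p_i\to\mu_{i-1}\to\mu_i$ in round $i$. Inequality (4) combines the second condition in (1) with (2).

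For (5), fix the coins. The bodies passed to $A$ can be served by following $y_0,y_1,\dots,y_n$ and making a round trip from $y_i$ to $K_i$ whenever $K_i$ is passed. The coins are independent of the random choices of $A$, so $A$ pays in expectation at most $c$ times the length of this walk. Averaging over the coins gives (5).

Inequality (6) uses $3c\ge1$ and the first condition in (1). □

**Theorem 1.** *The following hold in every finite-dimensional normed space $S$, for every family $\mathcal T$ of convex bodies.*

*(i) A $c$-competitive algorithm for Convex Body Chasing, or just for Halfspace Chasing, yields a deterministic $3c$-competitive algorithm for Online Convex Optimization.*

*(ii) A $c$-competitive algorithm for $\mathcal T$ Chasing yields a deterministic $3c$-competitive algorithm for Lazy $\mathcal T$ Chasing.*

*(iii) A $c$-competitive algorithm for Online Convex Optimization yields one for Lazy Convex Body Chasing. A $c$-competitive algorithm for Lazy $\mathcal T$ Chasing, even with all slopes equal to $2$, yields one for $\mathcal T$ Chasing.*

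*Proof.* Parts (i) and (ii) follow from Lemma 2 with Lemma 1(a) and Lemma 1(b), respectively.

The first claim of (iii) holds because $\epsilon\,\rho(\cdot,K)$ is convex. For the second, give the lazy algorithm the request $(K_i,2)$, and move to a point of $K_i$ nearest to its answer $p_i$. The charge $2\rho(p_i,K_i)$ covers the round trip from $p_i$ to that point, so we pay no more than the lazy algorithm. Every feasible chasing solution is a lazy solution of the same cost, which proves the claim. □

If the guarantee for $A$ includes an additive constant, Lemma 2 triples it. The factor $3$ in (i) cannot be lowered below $2$: on the real line, bodies can be chased with ratio $1$ (see Section 4), while functions require ratio $2$ [2].

**Corollary 1.** *Online Convex Optimization in the Euclidean plane has a constant competitive ratio.*

*Proof.* As in [1], we use the theorem of Friedman and Linial [11] that Convex Body Chasing in the Euclidean plane has an $O(1)$-competitive algorithm. Apply Theorem 1(i) to that algorithm. □

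## 3 Subspace Chasing

From now on the norm $|\cdot|$ is Euclidean. A *$k$-flat* is an affine subspace of dimension $k$. Following the plan of [1, 11], we identify consecutive flats isometrically and induct on the dimension. A related use of isometries appears in [3].

**Lemma 3.** *Let $E,E'$ be $k$-flats in $S$, and let $\varphi:\mathbb{R}^k\to E$ be an affine isometry. There is an affine isometry $\varphi':\mathbb{R}^k\to E'$ such that $F(t)=|\varphi(t)-\varphi'(t)|$ satisfies, for all $s,t\in\mathbb{R}^k$,*
$$|\varphi(s)-\varphi'(t)|\ \le\ |s-t|+F(t)\ \le\ 3\,|\varphi(s)-\varphi'(t)|. \tag{7}$$

*Proof.* Let $o\in E$ and $o'\in E'$ be a closest pair, so that $o-o'$ is orthogonal to both flats. The singular value decomposition gives orthonormal bases $(u_j)$ and $(u'_j)$ of their direction spaces with $\langle u_j,u'_l\rangle=0$ for $j\ne l$, and $\sigma_j:=\langle u_j,u_j'\rangle\in[0,1]$. After a rigid change of coordinates in $\mathbb{R}^k$, we have $\varphi(s)=o+\sum_j s_ju_j$. Put $\varphi'(t)=o'+\sum_j t_ju'_j$.

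The left inequality in (7) is the triangle inequality. For the right one, $D=|\varphi(s)-\varphi'(t)|$ satisfies
$$D^2=|o-o'|^2+\sum_j\Bigl(\sigma_j(s_j-t_j)^2+(1-\sigma_j)(s_j^2+t_j^2)\Bigr).$$
As $(s_j-t_j)^2\le2(s_j^2+t_j^2)$, we get $|s-t|^2\le2D^2$. The same formula with $s$ replaced by $t$ gives
$$F(t)^2=|o-o'|^2+2\sum_j(1-\sigma_j)t_j^2\le2D^2.$$
Hence $|s-t|+F(t)\le2\sqrt2\,D\le3D$. □

**Lemma 4.** *Let $k\ge1$, and let $F(t)=|Mt+b|$ on $\mathbb{R}^k$, where $M$ is a matrix of operator norm at most $2$. Then $F$ has a hyperplane-tangent at every point $\mu$.*

*Proof.* Choose a unit vector $u$ with $\langle u,M\mu+b\rangle=F(\mu)$. Then $G(t)=|\langle u,Mt+b\rangle|$ satisfies (1) with $p=\mu$. Either $G$ is constant, or it is the distance to a hyperplane multiplied by $|M^{\mathsf T}u|\le2$. □

**Description of the reduction to $\mathbb{R}^k$:** Suppose the requests are $k$-flats $E_1,E_2,\dots$. Choose a $k$-flat $E_0$ through $p_0$ and an affine isometry $\varphi_0:\mathbb{R}^k\to E_0$ with $\varphi_0(0)=p_0$. When $E_i$ arrives, obtain $\varphi_i:\mathbb{R}^k\to E_i$ from $\varphi_{i-1}$ by Lemma 3. Give the function
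$$F_i(t)=|\varphi_{i-1}(t)-\varphi_i(t)|$$
to an algorithm for Online Convex Optimization in $\mathbb{R}^k$ started at $0$. If it answers $t_i$, move to $\varphi_i(t_i)$.

The map $(t_i)\mapsto(\varphi_i(t_i))$ is a bijection between the solutions of the two instances. By (7) with $s=t_{i-1}$ and $t=t_i$, the cost in $\mathbb{R}^k$ lies between one and three times the chasing cost. So the reduction loses at most a factor $3$ in the competitive ratio.

**Theorem 2.** *In any dimension, $k$-flats can be chased with competitive ratio $9^k$. In $\mathbb{R}^d$, flats of arbitrary and varying dimensions can be chased with competitive ratio $3\cdot9^{d-1}$.*

*Proof.* We induct on $k$. For $k=0$ every move is forced. For $k\ge1$, the induction hypothesis gives a $9^{k-1}$-competitive algorithm for hyperplanes in $\mathbb{R}^k$. The linear part of $\varphi_{i-1}-\varphi_i$ is a difference of two linear isometries, so its norm is at most $2$. Lemmas 2 and 4 therefore give ratio $3\cdot9^{k-1}$ on the functions $F_i$. The reduction above gives ratio $9^k$ for $k$-flats.

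For any flat $E\subseteq\mathbb{R}^d$, the function $2\rho(\cdot,E)$ has the form in Lemma 4, with $M$ twice an orthogonal projection. Lemma 2, applied to the algorithm for hyperplanes in $\mathbb{R}^d$, gives ratio $3\cdot9^{d-1}$ for lazy flats of slope $2$. Theorem 1(iii) completes the proof. □

## 4 Line Chasing

Theorem 2 already gives ratio $9$ for lines. Line segments can be handled with no further loss.

**Theorem 3.** *In any dimension, lines and line segments can be chased with competitive ratio $9$.*

*Proof.* On $\mathbb{R}$, moving to the nearest point $x_i$ of each requested convex body is $1$-competitive. Indeed, for any feasible solution $(y_i)$, the point $x_i$ lies between $x_{i-1}$ and $y_i$. Thus
$$|x_{i-1}-x_i|+|x_i-y_i|=|x_{i-1}-y_i|\le|x_{i-1}-y_{i-1}|+|y_{i-1}-y_i|,$$
and summing over $i$ proves the claim.

Now extend each request $K_i$ to a line $E_i$, and apply the reduction of Section 3 with $k=1$. Redefine $F_i$ to be $+\infty$ outside the closed interval $\varphi_i^{-1}(K_i)$. Solutions of finite cost then correspond exactly to feasible chasing solutions.

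The proof of Lemma 1(a) applies to these functions, since the minimum defining $f$ is still finite and attained. The proof of Lemma 2 is unchanged, and (1) ensures that $F_i(p_i)<\infty$. Starting from the $1$-competitive algorithm above, we obtain ratio $3$ for the functions $F_i$, and hence ratio $9$ for the requests $K_i$. □
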